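Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Test-Free Algorithm of Linear Length for Projecting a Point onto the Canonical Simplex of $\mathbb{R}^n$

**Abstract.** For each $n$, we construct a fixed sequence of $O(n)$ additions, multiplications by rational constants, and maxima of two numbers which returns, in exact arithmetic, the projection of any point of $\mathbb{R}^n$ onto the canonical simplex. The sequence contains no test and no discontinuous operation. Its length is optimal up to a constant factor, which is very large. The known linear-time methods rely on the outcomes of comparisons, and the test-free methods based on sorting have length of order at least $n\log n$.

**Key Words.** Quadratic programming, projection onto a simplex, straight-line programs, rectified linear networks, expander graphs.

## 1. Introduction

Michelot (Ref. 1) proved that, if the coordinates of a point sum to one, then its negative coordinates vanish in its projection onto the canonical simplex. This location theorem yields an algorithm with at most $n$ iterations. Each iteration applies an affine map, chosen according to earlier sign tests, and replaces negative numbers by zero. In the worst case, the dimension drops by only one unit per iteration and the cost is quadratic (Refs. 2–3). Sorting reduces the cost to $O(n\log n)$ (Ref. 4), and median search reduces it to $O(n)$ (Refs. 5–6).

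We consider algorithms which use the same two operations as Ref. 1, but in which all the affine maps are fixed before the point is known. They correspond to the max-affine arithmetic programs of Ref. 7, that is, to feedforward networks of rectified linear units. The shortest such algorithm that we know of combines Ref. 4 with the sorting network of Ref. 8 and has length $O(n\log n)$.

Median search does not carry over directly to this setting. A comparator network needs $\Omega(n\log n)$ comparators to separate the larger half of a list from the smaller half (Alekseev's theorem; see Ref. 9, Section 5.3.4). The data-oblivious compaction methods of Refs. 10–11 avoid that bound by moving data under the control of bits. Such bits would depend discontinuously on the point, so they are not available here.

In this note, we obtain length $O(n)$ (Theorem 4.1). Thus, all tests can be removed while keeping the optimal order of complexity. The main step is a location theorem (Theorem 3.3) in which a fixed sequence of continuous operations shrinks any sufficiently large problem by one quarter, at linear cost.

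## 2. Preliminaries

We write $t_+=\max(t,0)$. A *program* is a finite sequence of instructions, each of which defines a real number as one of

$$
\lambda,\qquad a+b,\qquad \lambda a,\qquad \max(a,b).
$$

Here, $\lambda$ is a rational constant, and $a,b$ are inputs or previously defined numbers. The sequence is the same for all values of the inputs. Its *length* is the number of instructions. Since $\max(a,b)=b+(a-b)_+$, the only nonlinear operation needed is $t\mapsto t_+$.

A bounded number of instructions suffices to compute a minimum or an absolute value, to *clip* $a$ to $[l,u]$ by forming $\min(u,\max(l,a))$, or to *exchange* a pair by replacing it with its minimum and maximum. A list of $b$ numbers can be sorted by $b(b-1)/2$ exchanges at fixed positions. All constants implied by $O(\cdot)$ are absolute.

Let

$$
K=\Big\{x\in\mathbb{R}^n \Bigm| \sum_i x_i=1,\ x\ge 0\Big\},
$$

and let $p_K(c)$ be the Euclidean projection of $c\in\mathbb{R}^n$ onto $K$. Put

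$$
c_{\max}=\max_i c_i,\qquad F(t)=\sum_{i=1}^n(c_i-t)_+-1 .
$$

On $(-\infty,c_{\max}]$, the function $F$ is piecewise affine, with slopes in $\{-1,\dots,-n\}$. It has a unique zero $\tau$, which belongs to $[c_{\max}-1,c_{\max}]$. The optimality conditions give the classical formula (Refs. 3–4)

$$
p_K(c)_i=(c_i-\tau)_+,\qquad i=1,\dots,n. \tag{1}
$$

**Lemma 2.1.** If $\mu\le c_{\max}$, then $\tau$ belongs to the closed segment $\Sigma(\mu)$ with endpoints $\mu+F(\mu)/n$ and $\mu+F(\mu)$.

**Proof.** We have $F(\mu)=F(\mu)-F(\tau)=\sigma(\tau-\mu)$ for some $\sigma\in[1,n]$. □

If $\sum_i c_i=1$ and $c$ has a negative coordinate, the choice $\mu=0$ gives $\tau>0$, which is the location theorem of Ref. 1. We shall also need the two distance bounds contained in the lemma. With $w=|F(\mu)|/n$, we have

$$
\Sigma(\mu)=[\mu+w,\ \mu+nw]\quad\text{or}\quad \Sigma(\mu)=[\mu-nw,\ \mu-w]. \tag{2}
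$$

The positions on which our programs act are given by the graphs of Margulis, Gabber, and Galil. For an integer $q\ge1$, let $W_q=(\mathbb{Z}/q\mathbb{Z})^2$. Consider the eight permutations $\psi$ of $W_q$ which send $(a,b)$ to

$$
(a\pm2b,\ b),\quad (a\pm(2b+1),\ b),\quad (a,\ b\pm2a),\quad (a,\ b\pm(2a+1)).
$$

The following result is known (Ref. 12; see Ref. 13, Theorem 8.2).

**Theorem 2.1.** For every $q$, the symmetric operator $(Tf)(v)=\sum_\psi f(\psi(v))$ has Euclidean operator norm at most $5\sqrt2$ on the functions $f:W_q\to\mathbb{R}$ with zero sum.

We fix the absolute constants

$$
D=8^{132},\qquad \eta=2^{-9},\qquad C=\eta D,\qquad \varepsilon=\eta^2/8=2^{-21}.
$$

Note that $C$ is an integer. Let $\varphi_1,\dots,\varphi_D$ be all the compositions of 132 maps $\psi$, counted with repetition and numbered independently of $q$.

Let $\Gamma_q$ be the bipartite multigraph whose left and right vertex sets are two copies of $W_q$. Its edges are the pairs $(v,j)\in W_q\times\{1,\dots,D\}$. The edge $(v,j)$ joins the left vertex $v$ to the right vertex $\varphi_j(v)$. Every vertex meets exactly one edge with each label $j$.

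**Corollary 2.1.** In $\Gamma_q$, the number $e(A,B)$ of edges between a set $A$ of left vertices and a set $B$ of right vertices satisfies

$$
\big|\,e(A,B)-D|A||B|/q^2\,\big|\le(\varepsilon/2)D\sqrt{|A||B|}. \tag{3}
$$

**Proof.** We have $e(A,B)=\langle 1_A,T^{132}1_B\rangle$. Write each indicator as a constant plus a function with zero sum. The constants contribute $D|A||B|/q^2$. Since $(5\sqrt2/8)^6<1/2$, the remaining term has absolute value at most $2^{-22}D\sqrt{|A||B|}$. □

The next statement combines two known devices: the thinning procedure of Munro and Paterson (Ref. 14) and the approximate halver of Ref. 8.

**Theorem 2.2.** Let $N=q^2\ge D$. There is a program of length $O(N)$ which, given a list $y$ of $2N$ numbers, returns an entry $\mu$ of $y$ and a rearrangement of $y$ into two lists $y^-,y^+$ indexed by $W_q$, such that

$$
\#\{v\mid y^-_v>\mu\}\le\varepsilon N,\qquad \#\{v\mid y^+_v<\mu\}\le\varepsilon N. \tag{4}
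$$

**Proof.** We first construct $\mu$. Put $G=12/\varepsilon$, and let $R\ge0$ be the largest integer with $2^R\le 2N/G$. List $0$ is $y$. For $0\le i<R$, divide list $i$ into blocks of $G(i+1)^2$ entries, the last block possibly being shorter. Sort each block in decreasing order, and form list $i+1$ from the entries of even rank. List $i$ has at most $2N2^{-i}$ entries. The total cost is therefore $O\big(\sum_i N2^{-i}(i+1)^2\big)=O(N)$.

Fix a real $\theta$, and let $M_i$ count the entries of list $i$ which are greater than $\theta$. A block with $M$ such entries passes on $\lfloor M/2\rfloor$ of them. Hence,

$$
0\le M_i-2M_{i+1}\le \frac{2N2^{-i}}{G(i+1)^2}+1.
$$

Multiplying by $2^i$ and summing, we obtain

$$
0\le M_0-2^RM_R\le 6N/G=\varepsilon N/2. \tag{5}
$$

The same estimate holds if we count the entries which are at least $\theta$.

List $R$ has fewer than $2G$ entries. By (5), with $\theta$ below all entries, it has at least $N/2^R$ entries. Sort it, and let $\mu$ be its $\lceil N/2^R\rceil$th largest entry. By (5), at most $N+\varepsilon N/2$ entries of $y$ exceed $\mu$, and at most $N$ are smaller than $\mu$.

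Now, place the entries of $y$ on the vertices of $\Gamma_q$. Perform one exchange along each edge, in any fixed order, always putting the minimum on the left. Let $y^-,y^+$ be the final left and right lists. Left values never increase, and right values never decrease. Thus, at the end, $y^-_v\le y^+_{v'}$ for every edge from $v$ to $v'$.

There is consequently no edge between

$$
A=\{v\mid y^-_v>\mu\}\quad\text{and}\quad B=\{v\mid y^+_v\le\mu\}.
$$

By (3), $|A||B|\le(\varepsilon N/2)^2$. Counting the entries greater than $\mu$ gives $|A|+N-|B|\le N+\varepsilon N/2$. If $|A|>\varepsilon N$, then $|B|>\varepsilon N/2$, a contradiction. The second inequality in (4) is proved symmetrically. □

## 3. Location of the Projection without Tests

Theorem 2.2 leaves a few entries in the wrong half. We must collect their contributions in a short list without determining their positions. To do so, we place them on the edges of a graph and share each one between the two endpoints.

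Let $E_k$ be the edge set of $\Gamma_{2^k}$, so that $|E_k|=4^kD$. The maps $\varphi_j$ are affine with integer coefficients. Hence, for $k\ge1$, reduction modulo $2^{k-1}$ defines a four-to-one map

$$
\pi:E_k\to E_{k-1}.
$$

It sends the edges at any vertex bijectively onto the edges at the reduced vertex.

The idea of letting lightly loaded vertices absorb their edges comes from routing and decoding on expanders (Refs. 15–16), where it is repeated for logarithmically many rounds. We perform a single continuous round and pass the remainder to the smaller graph through $\pi$.

**Theorem 3.1.** For each $k\ge0$, there is a program of length $O(4^k)$ with the following property. Its inputs are $w\ge0$ and $a\in[0,w]^{E_k}$, where $a$ has at most $\varepsilon|E_k|$ nonzero entries. It returns vectors $f,g\ge0$ with $f+g=a$ and

$$
\sum_{e\text{ at }v}f_e\le Cw\ \text{ for each left vertex }v,\qquad
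\sum_{e\text{ at }v}g_e\le Cw\ \text{ for each right vertex }v. \tag{6}
$$

**Proof.** We use induction on $k$. For $k=0$, take $f=a$ and $g=0$; this suffices because $\varepsilon D\le C$.

Let $k\ge1$. At every left or right vertex $v$, compute

$$
\delta_v=\Big(Cw-\sum_{e\text{ at }v}a_e\Big)_+ .
$$

For an edge $e$ with left endpoint $v$ and right endpoint $v'$, compute

$$
a'_e=(a_e-\delta_v)_+,\qquad r_e=(a'_e-\delta_{v'})_+ .
$$

Let $S$ be the support of $a$. If $r_e>0$, then $\delta_v<w$ and $\delta_{v'}<w$. At each endpoint of $e$, the sum of the entries of $a$ then exceeds $(C-1)w$, so that endpoint meets at least $C$ edges of $S$. Each side of the graph has at most $|S|/C$ such vertices. By (3), the number of nonzero entries of $r$ is at most

$$
\frac{D|S|^2}{C^24^k}+\frac{\varepsilon D|S|}{2C}
\le\Big(\frac{\varepsilon}{\eta^2}+\frac{\varepsilon}{2\eta}\Big)|S|
\le\frac{|S|}{4}\le\varepsilon|E_{k-1}|.
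$$

The induction hypothesis therefore applies to $w$ and to the vector

$$
\bar a_{\bar e}=\max\{r_e\mid \pi(e)=\bar e\},\qquad \bar e\in E_{k-1}.
$$

Let $\bar f,\bar g$ be its outputs, and put

$$
f_e=a_e-a'_e+\min(r_e,\bar f_{\pi(e)}),\qquad
g_e=a'_e-\min(r_e,\bar f_{\pi(e)}).
$$

Since $0\le r_e\le a'_e\le a_e$, these numbers are nonnegative, and their sum is $a_e$. It remains to check (6) at a vertex $v$. There are three cases.

(i) If $\delta_v>0$, then $\sum_{e\text{ at }v}a_e<Cw$, and (6) follows from $f,g\le a$.

(ii) If $v$ is a left vertex and $\delta_v=0$, then $a'_e=a_e$ on its edges. Hence, $f_e\le\bar f_{\pi(e)}$.

(iii) If $v$ is a right vertex and $\delta_v=0$, then $r_e=a'_e$ on its edges. Hence,

$$
g_e=(r_e-\bar f_{\pi(e)})_+\le\bar a_{\pi(e)}-\bar f_{\pi(e)}=\bar g_{\pi(e)}.
$$

In cases (ii) and (iii), (6) follows from the same inequality at the reduced vertex. Level $k$ adds $O(4^k)$ instructions to the program for level $k-1$, so the total length is $O(4^k)$. □

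The bounds (6) control sums of entries. To control numbers of nonzero entries, we discard the small shares. This is harmless in the range of distances given by (2).

**Theorem 3.2.** Let $N\ge D$ and $n\ge1$. There is a program of length $O(N)$ with the following property. Its inputs are $w\ge0$ and a nonnegative list $x$ of length $N$ with at most $\varepsilon N$ nonzero entries. It returns nonnegative lists $x',x''$ of a common length $h\le N/16$, depending only on $N$, such that

$$
s\longmapsto\sum_{i=1}^N\min(x_i,s)-\sum_{j=1}^h\min(x'_j,s)+\sum_{j=1}^h\min(x''_j,s) \tag{7}
$$

is constant on $[w,nw]$.

**Proof.** Take the least $k$ with $|E_k|\ge N$; then $|E_k|\le4N$. Pad $x$ with zeros and index it by $E_k$. Apply Theorem 3.1 to $a_e=\min(x_e,w)$, and compute

$$
\alpha_e=\min\big(x_e,\ n(4f_e-w)_+\big),\quad
\beta_e=\min\big(x_e,\ n(4g_e-w)_+\big),\quad
\gamma_e=\min(\alpha_e,\beta_e).
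$$

For every $s$,

$$
\min(\alpha_e,s)+\min(\beta_e,s)-\min(\gamma_e,s)=\min\big(\max(\alpha_e,\beta_e),s\big). \tag{8}
$$

Let $s\in[w,nw]$. If $x_e\ge w$, then $f_e+g_e=w$, so one of $f_e,g_e$ is at least $w/2$. Thus,

$$
\min(x_e,nw)\le\max(\alpha_e,\beta_e)\le x_e,
$$

and (8) equals $\min(x_e,s)$. If $x_e<w$, both (8) and $\min(x_e,s)$ are independent of $s$. In either case, their difference is constant on $[w,nw]$.

We can have $\alpha_e>0$ only if $f_e>w/4$. By (6), this occurs on at most $4C$ edges at each left vertex; if $w=0$, it does not occur at all. The same bound holds for $\gamma$ at each left vertex and for $\beta$ at each right vertex.

Sort each of these groups of $D$ numbers and keep its $4C$ largest entries. Only zeros are discarded, and the cost is $O(N)$ because $D$ is a constant. Form $x'$ from the retained entries of $\alpha$ and $\beta$. Form $x''$ from those of $\gamma$, padded with zeros. Then (7) is constant on $[w,nw]$, and

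$$
h=8C\,4^k=8\eta|E_k|\le N/16. \qquad □
$$

We can now describe the reduced problems. For a list $y$, put

$$
H_y(t)=\sum_i(y_i-t)_+ .
$$

A *model of size* $(m,d)$ consists of an interval $J=[l,u]$, two lists $y,z$ of length $m$, and numbers $\rho,b_1,\dots,b_d$, such that $\tau\in J$, $u\le c_{\max}$, and

$$
F(t)=\rho+H_y(t)-H_z(t)+\sum_{j=1}^d\omega_j(b_j-t)_+,\qquad\text{for all }t\in J. \tag{9}
$$

The weights $\omega_j$ are prescribed integers which do not depend on $c$. A model allows us to evaluate $F$ at any point of $J$ with $O(m+d)$ instructions. The main step is the following.

**Theorem 3.3.** Let $m\ge2D$, and let $n$ and the weights $\omega_1,\dots,\omega_d$ be given. There is a program of length $O(m+d)$ which transforms every model of size $(m,d)$ with these weights into a model of size $(m',d+2)$, where $m'\le3m/4$. The number $m'$ and the two new weights depend only on $m$.

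**Proof.** Put $q=\lceil\sqrt{m/2}\,\rceil$ and $N=q^2$. Then

$$
D\le N\le m/2+\sqrt{2m}+1\le3m/5.
$$

Extend $y$ and $z$ to length $2N$ with copies of $l$, and clip their entries to $J$. This changes $H_y$ and $H_z$ only by additive constants on $J$. We keep the original model for evaluations of $F$.

Apply Theorem 2.2 to $y$ and to $z$, and call the two selected entries $\mu$ and $\nu$. Both belong to $J$. Evaluate $F(\mu)$ and $F(\nu)$, and compute the endpoints of

$$
J'=[l',u']=J\cap\Sigma(\mu)\cap\Sigma(\nu).
$$

By Lemma 2.1, $\tau\in J'$. We use the sign $\simeq$ between functions of $t$ whose difference is constant on $J'$. If $\kappa$ denotes clipping to $J'$, then $(a-t)_+\simeq(\kappa(a)-t)_+$ for every real $a$.

We treat the list $y$. For $v\in W_q$, compute

$$
L_v=\min(y^-_v,\mu),\quad U_v=\max(y^+_v,\mu),\quad
x_v=(y^-_v-\mu)_+,\quad \xi_v=(\mu-y^+_v)_+ .
$$

For $a\ge0$ and all real $t$, we have the identities

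$$
(\mu+a-t)_+=(\mu-t)_++a-\min\big(a,(t-\mu)_+\big), \tag{10}
$$

$$
(\mu-a-t)_+=(\mu-t)_+-\min\big(a,(\mu-t)_+\big). \tag{11}
$$

Applying them to the entries $y^-_v>\mu$ and $y^+_v<\mu$, respectively, we obtain

$$
H_y(t)\simeq H_L(t)+H_U(t)-\sum_v\min\big(x_v,(t-\mu)_+\big)-\sum_v\min\big(\xi_v,(\mu-t)_+\big). \tag{12}
$$

First, we merge $L$ and $U$ into the single list

$$
\hat y_v=\kappa(L_v)+\kappa(U_v)-\kappa(\mu).
$$

By (2), either $\mu\le l'$ or $\mu\ge u'$. In the first case, $\kappa(L_v)=\kappa(\mu)$; in the second, $\kappa(U_v)=\kappa(\mu)$. In both cases, the pairs $(\kappa(L_v),\kappa(U_v))$ and $(\hat y_v,\kappa(\mu))$ agree up to order. Therefore,

$$
H_L(t)+H_U(t)\simeq H_{\hat y}(t)+N(\mu-t)_+ . \tag{13}
$$

Next, we shorten the two sums in (12). By (4), each of $x$ and $\xi$ has at most $\varepsilon N$ nonzero entries. Apply Theorem 3.2 to both, with $w=|F(\mu)|/n$. This gives lists $x',x'',\xi',\xi''$ of length $h\le N/16$.

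By (2), each of the functions $(t-\mu)_+$ and $(\mu-t)_+$ either vanishes on $J'$ or maps $J'$ into $[w,nw]$. We may therefore use (7), followed by (10) and (11). The terms $(\mu-t)_+$ cancel, because the lists have equal lengths. We get

$$
-\sum_v\min\big(x_v,(t-\mu)_+\big)\simeq H_{\mu+x'}(t)-H_{\mu+x''}(t),
$$

$$
-\sum_v\min\big(\xi_v,(\mu-t)_+\big)\simeq H_{\mu-\xi'}(t)-H_{\mu-\xi''}(t),
$$

where the shifts by $\mu$ act on every entry. Form the concatenated lists

$$
y'=(\mu+x',\ \mu-\xi'),\qquad y''=(\mu+x'',\ \mu-\xi''),
$$

each of length $2h$. Together with (12) and (13), this gives

$$
H_y(t)\simeq H_{\hat y}(t)+H_{y'}(t)-H_{y''}(t)+N(\mu-t)_+ .
$$

The same construction, applied to $z$ and $\nu$, gives

$$
H_z(t)\simeq H_{\hat z}(t)+H_{z'}(t)-H_{z''}(t)+N(\nu-t)_+ .
$$

The new model has the interval $J'$, the lists $(\hat y,y',z'')$ and $(\hat z,z',y'')$, and the additional points $b_{d+1}=\mu$ and $b_{d+2}=\nu$, with weights $N$ and $-N$. Identity (9) holds on $J'$ up to an additive constant. We determine the new $\rho$ by evaluating both sides at $l'$. Finally,

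$$
m'=N+4h\le 5N/4\le3m/4.
$$

We have used Theorem 2.2 twice, Theorem 3.2 four times, and $O(m+d)$ further instructions. □

Repeated use of Theorem 3.3 leaves only $O(\log n)$ breakpoints, which can be treated one at a time. This leads to the following algorithm.

## 4. Algorithm

**Description**

**Step 1.** Initialization. Take the model of size $(n,0)$ given by

$$
u=c_{\max},\qquad l=u-1,\qquad y=c,\qquad z=(l,\dots,l),\qquad \rho=-1.
$$

**Step 2.** Reduction. As long as $m\ge2D$, apply Theorem 3.3.

**Step 3.** Location on an affine piece. Take in turn each of the $2m+d$ numbers $y_i,z_i,b_j$. Clip it to the current interval $J$, call the result $\mu$, and replace $J$ by $J\cap\Sigma(\mu)$.

**Step 4.** Solution. With $J=[l,u]$, compute

$$
t^*=\max_{1\le j\le n}\ \min\big(l+F(l)/j,\ u+F(u)/j\big), \tag{14}
$$

and return the numbers $(c_i-t^*)_+$, $i=1,\dots,n$.

The successive values of $m$ and $d$, and all the weights, depend only on $n$. The loops can therefore be written out in advance, and the four steps form a program in the sense of Section 2.

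**Convergence and Length**

**Theorem 4.1.** For every $n\ge1$, the above program has length $O(n)$ and returns $p_K(c)$ for all $c\in\mathbb{R}^n$.

**Proof.** By Theorem 3.3 and Lemma 2.1, identity (9) and the inclusion $\tau\in J$ hold throughout. By (2), a number which has been treated in Step 3 is no longer interior to $J$. Hence, $F$ is affine on the final interval, and there is $k\in\{1,\dots,n\}$ such that

$$
F(l)=k(\tau-l),\qquad F(u)=-k(u-\tau).
$$

This is also true when $l=u$.

If $j\ge k$, then $l+F(l)/j\le\tau$. If $j\le k$, then $u+F(u)/j\le\tau$. For $j=k$, both numbers equal $\tau$. Thus $t^*=\tau$, and the output is $p_K(c)$ by (1).

After $i$ reductions, we have $m\le(3/4)^in$ and $d=2i$. Step 2 therefore consists of $O(\log n)$ reductions, of total length $O(n+\log^2n)$. In Step 3, we have $m<2D$, so the length is $O((m+d)^2)=O(1+\log^2n)$. Steps 1 and 4 have length $O(n)$. □

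**Optimality**

The usual count of affine pieces gives a matching lower bound. It also shows that no program which sorts its input can have linear length.

**Theorem 4.2.** Let $n\ge2$. Every program computing $p_K$ contains at least $n$ maxima. Every program sorting $n$ numbers contains at least $\log_2(n!)$ maxima.

**Proof.** Suppose that a program contains $M$ maxima. Choosing one argument of each maximum produces at most $2^M$ affine maps, and at every input the output agrees with one of them. A nonempty open set cannot be covered by finitely many proper affine subspaces. Hence, any affine map which agrees with the output on a nonempty open set is one of these maps.

For a nonempty $S\subset\{1,\dots,n\}$, consider the point with coordinates $1/|S|$ on $S$ and $-1$ elsewhere. Near this point, $p_K$ is affine, and its identically zero coordinates are exactly those outside $S$. Thus $2^M\ge2^n-1$, which gives $M\ge n$. Sorting has $n!$ distinct affine pieces, which gives the second bound. □

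## 5. Concluding Remarks

Theorem 4.1 represents $p_K$ exactly by a feedforward network with $O(n)$ linear or rectified linear units and $O(n)$ connections, when connections may skip layers. By the argument of Theorem 4.2, at least $n$ rectified units are necessary for $n\ge2$, even if linear operations are free.

The right-hand side $1$ in the definition of $K$ may be replaced by an additional input $r>0$: use $l=u-r$ and $\rho=-r$ in Step 1. This also gives a program of length $O(n)$ for the projection onto the ball $\{x\mid\sum_i|x_i|\le r\}$. By the standard reduction (Ref. 3), one computes $\tau$ for the vector $(|c_i|)$ and subtracts from each $c_i$ its clipping to $[-\tau_+,\tau_+]$.

The construction is explicit, but its constants were chosen to shorten the proofs and are far too large for numerical use. The argument also uses the equality of the coefficients in the constraint $\sum_i x_i=1$, and the fact that $F$ has no flat piece to the left of $c_{\max}$. It does not cover arbitrary positive coefficients or upper bounds on the variables.
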